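\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Function Equilibria Exist in Generic Games\\ with Five or More Players and Scalar Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When players read one another's intentions, a strategy is a function from the others' actions to one's own, and play settles where these functions cross. Fujimoto and Kaneko called such functions a function equilibrium if nobody gains by reading the others any further. They computed two-player examples and left open the case of more players, whose responses can run in loops.

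We study continuous strategy functions in games where each action ranges over a compact interval. With five or more players, we prove that every continuous game has approximate function equilibria of arbitrary accuracy, and that an open dense set of smooth games has exact ones. Neither concavity nor randomization is needed. We also find all limit outcomes of approximate equilibria with a single crossing point. They are the points that can be joined, for each player, to both extremes of that player's action by paths along which that player's payoff exceeds its initial value arbitrarily little.

The number five is sharp for this description, which fails for two, three, and four players. Existence itself fails for two and three players, and for any number of players if two of them have two-dimensional actions. The obstructions for three and four players come from knots. Existence for four players remains open.
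\end{abstract}

\section{Introduction}
The first thing to ask of an equilibrium concept is whether every game has one. For the Nash equilibrium \cite{Nash}, existence requires an assumption such as quasiconcave payoffs \cite{Debreu}, or else randomized actions \cite{Glicksberg}. A game with continuous actions and payoffs of general shape may have no stable choice of actions at all.

Intelligent players, however, also form intentions about how to respond, and they recognize the intentions of others. Fujimoto and Kaneko \cite{FK} represented an intention by a function of the opponent's action and studied how two such functions change under mutual learning. In their examples, learning stops at a ``function equilibrium,'' where each function is optimal against the other. Nash and Stackelberg outcomes both arise in this way. They observed that three or more players could read one another in a loop, which no extensive form game describes, and they left this case for future work. This raises two questions. Do function equilibria exist in general games? If so, which outcomes do they produce?

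Strategies that condition on other players have a long history, including metagames \cite{Howard}, program equilibrium \cite{Tennenholtz}, commitment devices \cite{Kalai}, and continuous reaction functions in discounted repeated games \cite{FS}. The closest results are those of Bastianello and Ismail \cite{BI} and Gudmundsson and Hougaard \cite{GH}, who treat finite games with arbitrary reaction functions. There, equilibria exist because the players can be put in a sequence, and two players can sustain exactly the outcomes that give each at least the maximin payoff. With four or more players, every outcome can be sustained, by functions that leave no crossing point after a departure from it \cite{GH}. Neither argument is available for continuous intentions. Backward induction gives discontinuous functions, and continuous functions always cross.

Here, we answer both questions for five or more players with scalar actions, the second for equilibria with a single crossing point. We first attach to each player a set of outcomes, the ``divide,'' which depends only on that player's payoff, and show that the divides always intersect. We then construct continuous strategy functions that confine the deviations of every player to a prescribed curve. This construction is the main step. It sustains every common point of the divides approximately, and it gives exact equilibria in generic smooth games.

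Following these results, we give examples that mark their limits. One of them shows that, in an open set of games, every function equilibrium contains a loop of responses. Thus the existence theorem depends on loops. The longer proofs are given in the Supplementary Material.

\section{Function equilibrium}
We consider $n\ge2$ players. Player $i$ chooses $x_i\in[-1,1]$ and receives a continuous payoff $u_i(x)$, where $x\in X:=[-1,1]^n$. We write $x_{-i}$ for the others' actions and $X_i^\pm$ for the face $\{x_i=\pm1\}$.

A \emph{strategy function} of player $i$ is a continuous map $f_i:[-1,1]^{n-1}\to[-1,1]$. A \emph{crossing point} of a profile $f=(f_1,\dots,f_n)$ is a solution of $x_i=f_i(x_{-i})$ for all $i$. One exists by Brouwer's theorem. A player who recognizes all the other intentions faces the set
\begin{equation}
C_i:=\{x\in X:\ x_j=f_j(x_{-j})\text{ for all }j\ne i\}.
\end{equation}
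Every crossing point after a change of $f_i$ lies in $C_i$. Conversely, every point of $C_i$ is a crossing point for some constant $f_i$.

A profile $f$ with a crossing point $x^*$ is a \emph{$\delta$-equilibrium} if
\begin{equation}
\max_{x\in C_i}u_i(x)\le u_i(x^*)+\delta\qquad\text{for all }i.
\label{eq:def}
\end{equation}
If $\delta=0$, it is an (exact) \emph{function equilibrium}. For $n=2$, this reads $u_1(x^*)=\max_{x_1}u_1(x_1,f_2(x_1))$ and likewise for player 2, which is the definition in \cite{FK}. As in \cite{GH}, a deviating player is credited with the best of the resulting crossing points.

We call an equilibrium \emph{simple} if $x^*$ is the only crossing point of $f$, so that the intentions determine the outcome. A point $x$ is \emph{sustainable} if, for every $\delta>0$, some simple $\delta$-equilibrium has its crossing point within distance $\delta$ of $x$. All the equilibria that we construct are simple. Our counterexamples exclude non-simple equilibria as well.

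\section{Definition of the divide and a necessary condition}
Regard $u_i$ as the height of a landscape over $X$, and define
\begin{equation}
h_i^\pm(x):=\inf_\gamma\,\max_{y\in\gamma}u_i(y),\qquad h_i:=\max(h_i^+,h_i^-),
\end{equation}
where $\gamma$ runs over the paths in $X$ from $x$ to $X_i^\pm$. All the players' actions may vary along $\gamma$. Clearly $h_i^\pm\ge u_i$. Adding a segment to a path shows that $h_i^\pm$ is continuous. We define the \emph{divide} of player $i$ and the common divide by
\begin{equation}
S_i:=\{x\in X: h_i(x)=u_i(x)\},\qquad S:=S_1\cap\dots\cap S_n .
\end{equation}
The number $m_i:=\min_X h_i$ is the height of the lowest pass between $X_i^-$ and $X_i^+$, as in the mountain pass theorem \cite{AR}.

We use two classical results. The Poincar\'e--Miranda theorem \cite{Miranda} states that a continuous $g:X\to\R^n$ with $\pm g_i\ge0$ on $X_i^\pm$ has a zero. Browder's theorem \cite{Browder} states that, for a cube $Y$ and a continuous $g:[-1,1]\times Y\to Y$, the set $\{(t,y):g(t,y)=y\}$ has a connected component meeting both $t=-1$ and $t=1$.

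\begin{proposition}\label{prop:nec}
For every $n\ge2$ and every continuous game, $S$ is nonempty and contains all sustainable points. Every $\delta$-equilibrium, simple or not, satisfies $u_i(x^*)\ge m_i-\delta$.
\end{proposition}

\begin{proof}
On any path from $X_i^-$ to $X_i^+$, a point that maximizes $u_i$ belongs to the closed set $S_i$. Hence no component of $X\setminus S_i$ meets both faces. Put $g_i=-\dist(\cdot,S_i)$ on the components that meet $X_i^-$, and $g_i=\dist(\cdot,S_i)$ elsewhere. By the Poincar\'e--Miranda theorem $g$ has a zero, which lies in $S$. (This is the separation principle behind the $n$-player game of Hex \cite{Gale}.)

By Browder's theorem, $C_i$ has a component $Z$ that meets $X_i^-$ and $X_i^+$. In a $\delta$-equilibrium, $u_i\le u_i(x^*)+\delta$ on $Z$. Any two points of $Z$ are joined by a path in an arbitrarily small neighborhood of $Z$. Therefore $m_i\le h_i\le u_i(x^*)+\delta$ on $Z$. Moreover, $x_i-f_i(x_{-i})$ is nonpositive on $X_i^-$ and nonnegative on $X_i^+$, so $Z$ contains a crossing point. If the equilibrium is simple, we get $h_i(x^*)\le u_i(x^*)+\delta$. Now let $\delta\to0$.
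\end{proof}

\subsection{Example 1: competitive games}
Suppose that each payoff is nonincreasing in the others' actions, as in an oligopoly or, after reversing the actions, a prisoner's dilemma. Let $v_i=\max_{x_i}u_i(x_i,1,\dots,1)$ be the minimax payoff. Raising the others' actions to $1$ and then moving $x_i$ shows that $h_i\le\max(u_i,v_i)$. Equality holds, since a path between the two faces passes through every value of $x_i$. Hence $S$ is the familiar set of individually rational outcomes.

\subsection{Example 2: hysteresis game}
Take continuous functions $G_1,\dots,G_{n-1}$ with $\pm G_j>0$ on $X_j^\pm$, and consider the zero-sum game
\begin{equation}
u_j=-G_j^2\quad(j<n),\qquad u_n=G_1^2+\dots+G_{n-1}^2 .
\label{eq:force}
\end{equation}
Here $m_j=0$ for $j<n$. By Proposition~\ref{prop:nec}, every $\delta$-equilibrium has $u_n(x^*)\le(n-1)\delta$, and so
\begin{equation}
G_1^2+\dots+G_{n-1}^2\le n\delta\quad\text{on }C_n .
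\label{eq:tube}
\end{equation}

Now let $G_1=p(x_1)-x_n$ with $p(t)=3t^3-t$, and let $G_j=x_j$ for $1<j<n$. Say that a group of players contains a \emph{loop} if the relation ``$f_j$ depends on $x_l$'' has a directed cycle within the group. If players $1,\dots,n-1$ contain no loop, their equations can be solved in sequence, and $C_n$ is the graph of a continuous function of $x_n$. For $\sqrt{n\delta}<2/9$, Eq.~\eqref{eq:tube} forces $x_1$ to move from below $-1/3$ to above $1/3$ as $x_n$ increases from $-1$ to $1$. But $p(\mp1/3)=\pm2/9$. Thus $x_1$ can pass $-1/3$ only when $x_n>0$, and $1/3$ only when $x_n<0$, which is a contradiction.

Hence, for small $\delta$, every $\delta$-equilibrium of this game, and of every uniformly close game, has a loop among players $1,\dots,n-1$. For $n=2$ there is no such loop, and so there is no $\delta$-equilibrium.

A variant shows that exact equilibria can fail to exist in degenerate games, whatever $n$ is. Let $p$ be smooth and nondecreasing, with $p(\pm1)=\pm2$ and $p=0$ on an interval. By Eq.~\eqref{eq:tube} with $\delta=0$ and Browder's theorem, $C_n$ would contain a segment parallel to the $x_1$-axis. This contradicts $x_1=f_1(x_{-1})$.

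\section{Equilibria of five or more players}
We now state the main results.

\begin{theorem}[Existence]\label{thm:exist}
Let $n\ge5$.
\begin{enumerate}
\item[(i)] Every continuous game on $X$ has a simple $\delta$-equilibrium for every $\delta>0$.
\item[(ii)] For each integer $q\ge1$, the games that have a simple exact function equilibrium contain an open dense subset of $C^q(X,\R^n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Outcomes]\label{thm:folk}
Let $n\ge5$.
\begin{enumerate}
\item[(i)] In every continuous game on $X$, a point is sustainable if and only if it belongs to $S$.
\item[(ii)] If the payoffs are $C^1$, there are countable sets $L_i\subset\R$ with the following property. Every $x\in S\cap\inte X$ with $\nabla u_i(x)\ne0$ and $u_i(x)\notin L_i$ for all $i$ is the crossing point of a simple exact function equilibrium.
\end{enumerate}
\end{theorem}

Both theorems rest on the next result, which does not mention payoffs.

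\begin{proposition}\label{prop:real}
Let $n\ge5$, and let $x^*$ be an interior point or a vertex of $X$. For each $i$, let $U_i\subset X$ be connected and relatively open. Suppose that $U_i$ meets each of the faces $X_i^\pm$ that does not contain $x^*$, and that
\[
U_i\supset\{x^*+rv:\ 0<r\le1,\ v\in O_i\}
\]
for some nonempty open $O_i\subset\R^n$. Then there is a profile $f$ whose only crossing point is $x^*$, with $C_i\subset U_i\cup\{x^*\}$ for all $i$. It can be chosen so that the iterated play $x_i[t+1]=f_i(x_{-i}[t])$ converges to $x^*$ from all initial actions outside a set of arbitrarily small volume.
\end{proposition}

There are two difficulties. A player's function cannot depend on that player's own action, and the same function must help to confine each of the other $n-1$ players. We start from linear functions, for which each $C_i$ is a segment. We join each half of this segment to the desired curve by a two-dimensional cone with apex $x^*$, and then move $C_i$ across the cone. For $n\ge5$, the cones can be placed so that a point on them is determined by any $n-1$ of its coordinates. Each player can therefore locate the play on the cones from the others' actions alone. The details, and the proofs of parts (ii), are in the Supplementary Material.

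\begin{proof}[Proof of parts (i) of Theorems~\ref{thm:exist} and \ref{thm:folk}]
Let $x\in S$ and $\delta>0$. By continuity, an interior point $x^*$ close to $x$ satisfies $h_i(x^*)<u_i(x^*)+\delta$ for all $i$. Let $U_i$ be the component of $\{u_i<u_i(x^*)+\delta\}$ that contains $x^*$. It meets both faces $X_i^\pm$, so Proposition~\ref{prop:real} gives a simple $\delta$-equilibrium at $x^*$. The rest follows from Proposition~\ref{prop:nec}.
\end{proof}

\section{Fewer players and vector actions}
The restrictions on the number of players and on the actions cannot simply be dropped.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For $n=2$ and $n=3$, some continuous game on $X$ has no $\delta$-equilibrium for small $\delta>0$.
\item[(ii)] For $n=4$, some continuous game on $X$ has a point of $S$ that is not sustainable.
\item[(iii)] For every $n\ge2$, if two players choose their actions in a disc, some polynomial game has no $\delta$-equilibrium with $\delta<1/2$.
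\end{enumerate}
\end{theorem}

Since $S$ is never empty, it follows that $S$ is the sustainable set of every continuous game on $X$ \emph{if and only if} $n\ge5$. The failures in (i) and (iii) persist under small uniform changes of the payoffs, so they also occur in open sets of smooth games. Example 2 settles $n=2$. The other games are defined below and analyzed in the Supplementary Material.

\subsection{Example 3: trefoil game}
Let $n=3$, and let $T\subset X$ be a smooth, properly embedded arc from $(0,0,-1)$ to $(0,0,1)$, tied in a trefoil knot. We use Eq.~\eqref{eq:force} with functions such that $G_1^2+G_2^2=\dist(\cdot,T)^2$. Players 1 and 2 must then hold player 3 close to a knot, which their functions cannot do.

\subsection{Example 4: tripod game}
Let $n=4$. In $[-1,1]^3$, take a polygonal tree with one interior branch point $b$ and three ends, $e_1=(1,0,0)$, $e_2=(0,1,0)$, and $o=(-1,-1,0)$. It meets the boundary only at its ends. Its diagram in the $(x_1,x_2)$-square is as follows. In the middle, two strands run in the $x_2$-direction and make three half-twists of the same sign. Their upper right end continues to $e_2$, and their lower right end to $e_1$. Their two left ends meet at $b$, on the left of the twists, and $b$ is joined to $o$. There are no other crossings.

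For $i=1,2$, let $\Gamma_i$ be the arc of the tree from $o$ to $e_i$. Both arcs pass through $b$. Put
\[
u_i(x)=\dist\big((x_1,x_2,x_3),\Gamma_i\big)\quad(i=1,2),\qquad u_3=u_4=0 .
\]
Then $(b,0)\in S$, but this point is not sustainable.

\subsection{Example 5: M\"obius game}
Players 1 and 2 choose $z$ and $w$ in the closed unit disc of $\mathbb{C}$, and
\[
u_1=-u_2=|z-w\bar z|^2+1-|w|^2 .
\]
The zero set of $u_1$ is a M\"obius band. Any further players have scalar actions and zero payoffs. Equilibria are defined by Eq.~\eqref{eq:def} as before.

\section{Summary and discussion}
We have shown that, with five or more players and scalar actions, continuous intentions can take the place of concavity and randomization in an existence theorem. Function equilibria exist approximately in all continuous games and exactly in generic smooth games. The sustainable outcomes are the common points of $n$ sets, each computed from a single payoff.

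The results also give a role to the loops anticipated in \cite{FK}. Players arranged in a sequence respond to a deviation in a single-valued way. Players in a loop can respond with hysteresis, and so they can follow a valley of the deviator's payoff that turns back on itself. By Example 2, existence would fail without this ability. The members of the loop need no stake in the game: our theorems for continuous games apply to a two-player game as soon as three indifferent players are added.

Several questions remain. For four players, we have shown that the description by $S$ fails, but we do not know whether $\delta$-equilibria always exist. We have not classified the outcomes of equilibria with several crossing points. Finally, our results concern the states at which further recognition is useless. We do not claim that the learning dynamics of \cite{FK} reach the equilibria constructed here, whose strategy functions can be very steep. Which points of $S$ are selected by learning is a natural next problem.

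\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{General games}
Sections~\ref{s:mem}--\ref{s:edit} prove Proposition~\ref{prop:real}. Section~\ref{s:exact} proves parts (ii) of Theorems~\ref{thm:exist} and \ref{thm:folk}. Throughout, $n\ge5$.

\subsection{The linear profile and the membranes}\label{s:mem}
Change each coordinate by a diffeomorphism that is affine near $x_i^*$. We may then assume that $x^*=0$ and $X=I^n$, where $I=[-1,1]$ for an interior point and $I=[0,1]$ for a vertex. We may also assume that each $O_i$ is a ball not containing $0$. Let $e_1,\dots,e_n$ be the unit vectors. Let $\pi_l$ delete coordinate $l$, and let $\pi_{lm}$ delete two distinct coordinates $l$ and $m$. A dot removes the origin, as in $\dot Z=Z\setminus\{0\}$. For a profile $f$, put
\[
F_l(x):=x_l-f_l(\pi_lx).
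\]
A point lies in none of the sets $C_i$ exactly when at least two of the $F_l$ are nonzero there.

Choose an invertible matrix $P$ with zero diagonal, positive off-diagonal entries, and row sums less than $1/2$, such that all minors of $A:=\mathrm{Id}-P$ are nonzero. A generic choice will do. By Jacobi's formula, all minors of $A^{-1}=\sum_{t\ge0}P^t$ are also nonzero. The column $a_i:=A^{-1}e_i$ is positive and satisfies $a_i=e_i+Pa_i$. Hence its $i$th entry exceeds $1$ and exceeds all its other entries. We start from the linear profile $f(x)=Px$, for which $F(x)=Ax$ and $C_i=\R a_i\cap X$.

A \emph{leg} is a pair $\lambda=(i,\sigma)$, where $\sigma$ is a nonzero endpoint of $I$. For each leg we fix an index $j\ne i$, put $K=\{1,\dots,n\}\setminus\{i,j\}$, and fix $k\in K$. Let $D$ be the open cone with apex $0$ over the relative interior of the face $\{x_i=\sigma\}$. The set
\[
\Omega:=\Big(\big(U_i\cap(\inte X\cup D)\big)\cup(D\setminus X)\Big)\setminus\{0\}
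\]
is open in $\R^n$ and contains $O_i$ and $\sigma a_i$. It is connected, because $U_i\cap\inte X$ is connected, $D\setminus X$ is convex, and $U_i$ meets the relative interior of the face.

For small $\tau>0$, we can therefore choose a smooth curve $\theta^0:[-1,5]\to\Omega$ with
\[
\theta^0(s)=\sigma a_i+\tau sa_j\notin X\quad(-1\le s\le2),\qquad \theta^0(s)\in O_i\quad(3\le s\le5).
\]
Let $\Sigma^0$ be the union over all legs of the flat sectors $\{r\theta^0(s):r\ge0,\ |s|\le1\}$. For fixed $l$ and $m$, the vectors $\pi_{lm}a_1,\dots,\pi_{lm}a_n$ are pairwise independent. We can thus take $\tau$ so small that
\begin{equation}
\text{every $\pi_{lm}$ is injective on $\Sigma^0$},\qquad \tau<|A_{jl}/A_{il}|\ \text{ for all }i,j,l.
\label{eq:tau}
\end{equation}

Fix a smooth function $\beta$ that is zero for $s\le1$ and positive for $s>1$. For each leg put
\[
\theta(s)=\theta_\lambda(s):=\theta^0(s)+\beta(s)Q_\lambda(s),
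\]
where $Q_\lambda$ is an $\R^n$-valued polynomial of degree at most $n$. We take its coefficients so small that $\theta$ stays in $\Omega$ and $\theta([3,5])\subset O_i$. We also require, for $s\le2$, that $\theta(s)\notin X$, that $\sigma(A\theta(s))_i>0$, and that $(A\theta(s))_j$ has the sign of $s$. With $\rho(s):=\min(1,4-s)$, define the \emph{sheet} and the \emph{membrane} of the leg by
\[
\Sigma_\lambda:=\{r\theta(s):r\ge0,\ -1\le s\le5\},\qquad
M_\lambda:=X\cap\{r\theta(s):0\le s\le4,\ 0\le r\le\rho(s)\}.
\]
Let $\Sigma$ and $M$ be their unions over all legs. The following facts are immediate.
\begin{itemize}
\item The edges $s=0$ of the membranes make up the sets $C_i$ of the linear profile.
\item The edge $r=\rho(s)$ of $\dot M_\lambda$ lies in $U_i$.
\item On $\dot M_\lambda$, every coordinate lies in the interior of $I$, except that $x_i$ may equal $\sigma$.
\end{itemize}
We shall move $C_i$ from the first edge to the second. A change of $f_l$ on $\pi_lM$ affects the whole set $\pi_l^{-1}(\pi_lM)$, which we call the \emph{$l$-curtain}. We must avoid creating new points of any $C_i$ near the curtains.

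\subsection{General position}
\begin{lemma}\label{lem:gp}
For almost all small coefficients of the $Q_\lambda$, the following hold.
\begin{enumerate}
\item[(a)] For all legs, all $s$, and all $l\neq m$, the vectors $\theta(s),\theta'(s),e_l,e_m$ are independent.
\item[(b)] Each point of $\dot\Sigma$ has unique parameters $(\lambda,r,s)$, and each $\pi_l$ is injective on $\Sigma$.
\item[(c)] For $s>1$, at most one entry of $A\theta(s)$ vanishes.
\item[(d)] For every $x\in X\setminus M$, there are two indices $l$ such that $(Ax)_l\ne0$ and $x$ is off the $l$-curtain.
\item[(e)] Each $p\in\dot M_\lambda$ has a neighborhood in which every $x\notin M$ lies on at most one curtain. If such an $x$ lies on the $j$-curtain, then $(Ax)_l\ne0$ for some $l\in K\setminus\{k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a standard consequence of Sard's theorem \cite{GP}. If a smooth system has more equations than unknowns and depends submersively on parameters, then it has no solution for almost all parameters. By interpolation, the coefficients vary the values $\theta_\lambda(s)$ independently at any $n$ distinct pairs $(\lambda,s)$ with $s>1$. They also vary $\theta(s)$ and $\theta'(s)$ independently at any one $s>1$.

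(a) For $s\le1$, this follows from the minors of $A^{-1}$. For $s>1$, the system $\pi_{lm}(\theta(s)\cos\alpha+\theta'(s)\sin\alpha)=0$ has $n-2\ge3$ equations and two unknowns.

(b) By (a), $\pi_l\theta\ne0$. It remains to exclude $\pi_l\theta_\lambda(s)=r\pi_l\theta_\mu(s')$ with $r>0$ and $(\lambda,s)\ne(\mu,s')$. If $s,s'\le1$, use Eq.~\eqref{eq:tau}. Otherwise there are $n-1\ge4$ equations and three unknowns.

(c) Two vanishing entries give two equations in one unknown.

(d) If $x\in\Sigma\cap X\setminus M$, then $x$ is on no curtain, by (b). Also $Ax$ has two nonzero entries, since $\R a_i\cap X\subset M$ for all $i$. Suppose now that $x\in X\setminus\Sigma$ and that $n-1$ indices fail the condition. Assign to each of these indices $l$ one of three types that applies to it:
\[
(1)\ (Ax)_l=0;\qquad (2)\ x\in\Sigma^0+\R e_l;\qquad
(3)\ x=r_l\theta_{\lambda_l}(s_l)+t_le_l\ \text{ with }r_l>0,\ s_l>1 .
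\]
At most one index has type 2. Indeed, $x=p+te_l=p'+t'e_m$ with $p,p'\in\Sigma^0$ gives $p=p'$ by Eq.~\eqref{eq:tau}, and hence $x=p\in\Sigma$. If there is an index $l$ of type 2, then for some leg
\[
Ax=\sigma re_i+\tau sr e_j+tAe_l,\qquad t\ne0,\ |s|\le1 .
\]
Only entries $i$ and $j$ of this vector can vanish, and by Eq.~\eqref{eq:tau} not both. In that case at most two indices have type 1 or 2, and $x$ lies in the span of $a_i,a_j,e_l$, whose codimension is at least two.

Let $\nu$ be the number of indices of type 3. In all cases, $x$ lies in one of finitely many subspaces, independent of the $Q_\lambda$, of codimension at least $n-1-\nu$. If $\nu=0$, then all $n-1$ indices have type 1, so $x\in M$, a contradiction. If $\nu\ge1$, the pairs $(\lambda_l,s_l)$ are distinct, by (a) and $t_l\ne0$. Rescale so that $|x|=1$. The type 3 relations are then $n\nu$ equations in at most $\nu+3\nu$ unknowns. Since $n\ge5$, they have no solution for almost all coefficients.

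(e) By (b), $\pi_l$ embeds the compact set $M$. Hence, if $x=p'+te_l$ with $p'\in M$ and $x$ is close to $p$, the parameters of $p'$ are close to those of $p$. If also $x=p''+t'e_m$ with $p''\in M$ and $m\neq l$, then $\pi_{lm}p'=\pi_{lm}p''$. By (a), $\pi_{lm}$ is injective on the sheet near $p$. So $p'=p''$ and $x\in M$. This proves the first claim.

For the second, note that $K\setminus\{k\}$ has at least two elements. If $p$ has parameter $s>1$, use (c) and continuity. Otherwise write $x=r'\theta(s')+te_j$ with $t\ne0$ and $s'<2$. Then
\[
(Ax)_l=r'\beta(s')\,(AQ_\lambda(s'))_l+tA_{lj}\qquad(l\in K\setminus\{k\}).
\]
These numbers are nonzero if $s'\le1$. If $s'>1$, then $s'$ is close to $1$. For almost all $Q_\lambda$, the restrictions of $AQ_\lambda(1)$ and $Ae_j$ to $K\setminus\{k\}$ are independent, so the numbers are not all zero.
\end{proof}

We fix such coefficients from now on.

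\subsection{Strategy functions that cut out a sheet}
Fix a leg. We look for local strategy functions of the players in $K$ whose graphs meet exactly in $\Sigma_\lambda$.

\begin{lemma}\label{lem:frame}
There is a basis $(\xi_l(s))_{l\in K}$ of $H(s):=\{\theta(s),\theta'(s)\}^\perp$, smooth in $s$, such that $\xi_l\cdot e_l=1$ and $\xi_k\cdot e_j<0$, and such that $\xi_l(s)$ is the $l$th row of $A$ for $s\le1$.
\end{lemma}

\begin{proof}
Identify $H(s)$ smoothly with $\R^{n-2}$, by a constant map for $s\le1$. Orient it so that the rows of $A$ indexed by $K$ form a positive basis for $s\le1$. Call a basis of $H(s)$ admissible if it is positive, $\xi_l\cdot e_l>0$ for all $l\in K$, and $\xi_k\cdot e_j<0$. We claim that the admissible bases form a nonempty connected open set for each $s$.

By (a), any two coordinate functionals are independent on $H(s)$. The inequalities therefore confine each $\xi_l$ to a nonempty open convex set. Fix $k'\in K\setminus\{k\}$, and take the product of these sets over $l\ne k'$. Remove the dependent tuples, which have codimension two. Remove also the tuples whose members are all orthogonal to $e_{k'}$, which have codimension $n-3\ge2$. The remainder is open, dense, and connected. For a tuple in the remainder, the admissible $\xi_{k'}$ form the intersection of two open half-spaces bounded by different hyperplanes through $0$. This intersection is nonempty and convex. Hence the admissible bases over the remainder form a nonempty connected set. It is dense among all admissible bases, which proves the claim.

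An admissible basis, or a compact path of them, stays admissible for nearby $s$. We can thus choose admissible bases that are piecewise constant in $s$, starting with the rows of $A$ until slightly after $s=1$. By the claim, each jump can be replaced by a quickly traversed smooth path. Finally, divide $\xi_l$ by $\xi_l\cdot e_l$.
\end{proof}

By (a) and (b), $\pi_l$ smoothly embeds the surface $\{r\theta(s):r>0,\ -1<s<5\}$. Extend its parameter $s$ to a smooth function $\hat s_l$, with values in $(-1,5)$, on a neighborhood of the image. For $l\in K$ put
\begin{equation}
\Phi_l(x):=\xi_l\big(\hat s_l(\pi_lx)\big)\cdot x=x_l-\phi_l(\pi_lx).
\end{equation}
The second equality defines $\phi_l$, and $|\phi_l(y)|\le\mathrm{const}\cdot|y|$. On the sheet we have $\Phi_l=0$. There we also have $\nabla\Phi_l=\xi_l(s)$, because $\xi_l'\cdot\theta=-\xi_l\cdot\theta'=0$. Consequently, near each $p\in\dot M_\lambda$:
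\begin{enumerate}
\item[(f)] The common zero set of the $\Phi_l$ $(l\in K)$ is $\Sigma_\lambda$, by the implicit function theorem.
\item[(g)] $\Phi_k\ne0$ on the $j$-curtain outside $M$, because $\partial\Phi_k/\partial x_j<0$.
\item[(h)] $\Phi_l(x)=(Ax)_l$ if $p$ has parameter $s<1$.
\end{enumerate}

\subsection{Editing the strategy functions}\label{s:edit}
Let $\dot M_\lambda[c]$ be the part of $\dot M_\lambda$ with $s\ge c$. A \emph{target} for $f_l$ is a continuous $I$-valued function $\psi$, defined near $\pi_l\dot M_\lambda$ in $I^{n-1}\setminus\{0\}$, that tends to $0$ at the origin. To \emph{edit} $f_l$ along $\dot M_\lambda[c]$ is to replace it by $(1-\chi)f_l+\chi\psi$, keeping $f_l(0)=0$. Here $\chi:I^{n-1}\setminus\{0\}\to[0,1]$ is continuous, equals $1$ near $\pi_l\dot M_\lambda[c]$, and has support in an open neighborhood $W$ of that set, which we may take as small as we like. The result is again a strategy function. We always take $W$ disjoint from $\pi_lM_\mu$ for all legs $\mu\ne\lambda$. Then nothing changes near $\dot M_\mu$.

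We treat the legs one at a time, making the following edits in order.
\begin{center}
\begin{tabular}{clll}
Step & Function & Along & Target\\\hline
1 & $f_i$ & $\dot M_\lambda[2]$ & $x_i-\psi=\sigma\kappa r$ on $\Sigma_\lambda$\\
2 & $f_j$ & $\dot M_\lambda[2]$ & $x_j-\psi=\kappa r$ on $\Sigma_\lambda$\\
3 & $f_k$ & $\dot M_\lambda[1/2]$ & $\psi=\phi_k$\\
4 & each $f_l$, $l\in K\setminus\{k\}$ & $\dot M_\lambda[1/2]$ & $\psi=\phi_l$\\
5 & $f_j$ & $\dot M_\lambda[0]$ & $x_j-\psi=\kappa r\,(r-\rho(s))$ on $\Sigma_\lambda$
\end{tabular}
\end{center}
In Steps 1, 2, and 5, the formula defines $\psi$ on the compact set $\pi_l(\Sigma_\lambda\cap X)$, by (b), and we extend it by Tietze's theorem. For small $\kappa>0$, all the targets take values in the interior of $I$ on $\pi_l\dot M_\lambda$, and hence nearby.

At any stage, let $N_l$ be the union of the membranes along which $f_l$ has still to be edited. Call the index $l$ \emph{safe} at $x$ if $F_l(x)\ne0$ and $\pi_lx\notin\pi_lN_l$. This is an open condition on $x$, and the sets $N_l$ only shrink as we proceed. We shall maintain the property
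\begin{equation}
\text{every point of $X\setminus M$ has at least two safe indices.}
\tag{I}
\end{equation}
It holds for the linear profile by (d).

\begin{lemma}\label{lem:edit}
Assume (I), and suppose that $f_l$ is about to be edited along $\dot M_\lambda[c]$. Let $Y\subset\R^n$. Suppose that each $p\in\dot M_\lambda[c]$ has a neighborhood in which every point of $X\setminus(M\cup Y)$ has two safe indices other than $l$. If $W$ is small enough, the edit preserves (I) at all points outside $Y$.
\end{lemma}

\begin{proof}
Let $E$ be the set of points of $X\setminus(M\cup Y)$ that have fewer than two safe indices other than $l$. It suffices to leave $F_l$ unchanged on $E$. Let $x\in\overline E$. If $x\notin M$, then $x$ also has fewer than two such indices, since safety is open. By (I), $l$ is safe at $x$, so $\pi_lx\notin\pi_lM_\lambda$. If $x\in M$, then $x\notin\dot M_\lambda[c]$ by hypothesis, so $\pi_lx\notin\pi_l\dot M_\lambda[c]$ by (b). Hence $W$ can be chosen disjoint from the compact set $\pi_l\overline E$.
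\end{proof}

We now check the hypothesis at each step. In Steps 1--4 we take $Y=\emptyset$.

\emph{Steps 1 and 2.} At $p\in\dot M_\lambda[2]$, at most one $F_l$ vanishes. This is true before Step 1 by (c), and it stays true after Step 1. So at least $n-2\ge3$ indices other than the edited one have $F_l\ne0$ near $p$. By (e), at least two of them are safe at each nearby point outside $M$. In Step 2, we also take $W$ disjoint from $\pi_j\Sigma^0$. For $0<s\le2$ the old and target values have the same sign, and for $F_i$ this is also true at $s=0$. Therefore, after these steps,
\begin{equation}
\begin{gathered}
\sigma F_i>0\ \text{ on }\dot M_\lambda,\qquad F_j>0\ \text{ on }\dot M_\lambda\cap\{s>0\},\\
F_j=\tau rs\ \text{ on }\Sigma_\lambda\cap X\cap\{s\le1\}.
\end{gathered}
\label{eq:signs}
\end{equation}
Since $f_i$ is not edited along this membrane again, $i$ is safe near $\dot M_\lambda$ from now on.

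\emph{Step 3.} Near $p\in\dot M_\lambda[1/2]$, the index $i$ is safe, and $j$ is safe off the $j$-curtain. On the $j$-curtain outside $M$, (e) supplies a safe index in $K\setminus\{k\}$. After the edit, $F_k=\Phi_k$ near all of $\dot M_\lambda$, by (h).

\emph{Step 4.} Again $i$ is safe, and $j$ is safe off the $j$-curtain. On the $j$-curtain outside $M$, the index $k$ is now safe by (g). After these edits, $F_l=\Phi_l$ near $\dot M_\lambda$ for all $l\in K$.

\emph{Step 5.} Take $Y=\Sigma_\lambda$. At a point near $\dot M_\lambda$ and off $\Sigma_\lambda$, the index $i$ is safe, and so is some $l\in K$, by (f). Lemma~\ref{lem:edit} thus preserves (I) off $\Sigma_\lambda$.

By (b), a point of $\Sigma_\lambda\setminus M$ lies on no curtain. It remains to ensure that the edit creates no zero of $F_j$ there. Consider the points of $\Sigma_\lambda\cap X\setminus M$ near $p\in\dot M_\lambda$. If $p$ has $s=0$, these points have $s<0$ and $r<1=\rho(s)$, because $\theta(s)\notin X$ for $s\le2$. The old and target values of $F_j$ are then both negative. If $p$ has $s>0$, these points have $r>\rho(s)$, and the two values are both positive, by Eq.~\eqref{eq:signs} and continuity. So $\dot M_\lambda$ has a relatively open neighborhood $V$ in $\Sigma_\lambda\cap X$ such that the signs agree on $V\setminus M$. We take $W$ disjoint from the compact set $\pi_j(\Sigma_\lambda\cap X\setminus V)$. Then (I) is preserved everywhere.

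\emph{Conclusion.} When all legs have been treated, (I) shows that every $C_i$ lies in $M$. On $\dot M_\lambda$ we have
\[
F_l=0\ \ (l\in K),\qquad \sigma F_i>0,\qquad F_j=\kappa r\,(r-\rho(s)).
\]
Hence $\dot M_\lambda$ contains no crossing point and no point of $C_l$ for $l\ne i$. It meets $C_i$ exactly in the edge $r=\rho(s)$, which lies in $U_i$. Since $F(0)=0$, the origin is the only crossing point, and $C_i\subset U_i\cup\{0\}$.

For the statement on iterated play, define a measure on $I^{n-1}\setminus\{0\}$ by
\[
\omega_l(W)=\sum_{t\ge0}\mathrm{vol}\{x\in X:\pi_lP^tx\in W\}.
\]
It is locally finite, because $P^tX$ shrinks to $0$. It vanishes on $\pi_l\dot M$, because $P$ is invertible. Given $\eta>0$, we can therefore confine all edits of $f_l$ to an open set of $\omega_l$-measure less than $\eta/n$. Outside a set of initial actions of volume less than $\eta$, play never meets an edit, and $x[t]=P^tx[0]\to0$. This proves Proposition~\ref{prop:real}. \qed

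\subsection{Exact equilibria}\label{s:exact}
We return to $X=[-1,1]^n$ and assume that the payoffs are $C^1$. Call $x$ \emph{strict} for player $i$ if there is a vector $v$ with $x+v\in X$ such that
\begin{equation}
\partial_vu_i<0\ \text{ on }[x,x+v],\qquad h_i^\pm(x+v)<u_i(x)\ \text{ whenever }x\notin X_i^\pm .
\label{eq:strict}
\end{equation}
Suppose that $x$ is an interior point or a vertex, and is strict for every player. We may perturb $v$ so that $x+v$ is interior. Let $U_i$ be the component of $\{u_i<u_i(x)\}$ that contains $x+v$, and let $O_i$ be a small ball about $v$. Proposition~\ref{prop:real} then gives a simple exact equilibrium at $x$.

\begin{proof}[Proof of Theorem~\ref{thm:folk}(ii)]
On the open set $\{h_i^\pm>u_i\}$, the function $h_i^\pm$ is locally constant, since a short segment can be added to a path without raising its maximum. It thus takes only countably many values there. Let $L_i$ collect these values for both signs.

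For $x$ as in the theorem, take a short $v$ with $\partial_vu_i<0$ on $[x,x+v]$. Since $x\in S_i$, we have $h_i^\pm(x+v)\le u_i(x)$. Since $u_i(x+v)<u_i(x)$, equality would put $u_i(x)$ in $L_i$. So $x$ is strict for every player.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $x^0\in S_i$, and let $\tilde u_i=u_i-w$, where $w$ is a polynomial that vanishes at $x^0$ and is positive elsewhere on $X$. Suppose that $x^0+v\in X$ and $\partial_v\tilde u_i(x^0)<0$. Then $x^0$ is strict for $\tilde u_i$. If $v$ is tangent to the smallest face of $X$ that contains $x^0$, then all points of $X$ near $x^0$ are strict for $\tilde u_i$.
\end{lemma}

Here and below, $X$ itself counts as a face, and tildes mark objects defined from $\tilde u_i$.

\begin{proof}
Shorten $v$, and let $B=\{x\in X:|x-x^0|\le r\}$ with $r$ small. We may assume that $B$ meets only faces that contain $x^0$, that $B+v\subset X$, that $\partial_v\tilde u_i<0$ on $B+[0,1]v$, and that $\tilde u_i<\tilde u_i(x^0)$ on $B+v$.

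If $x^0\notin X_i^\pm$, take a path from $x^0$ to this face on which $u_i<u_i(x^0)+\min\{w(x):x\in X,\ |x-x^0|\ge r\}$. From its last point $y$ in $B$ onward, $\tilde u_i<\tilde u_i(x^0)$. Joining $x^0+v$ to $y+v$ and then to $y$ by segments, we get $\tilde h_i^\pm(x^0+v)<\tilde u_i(x^0)$. This proves the first claim.

If $v$ is tangent to the face, the same inequality also holds when $x^0\in X_i^\pm$, since then $x^0+v\in X_i^\pm$. By continuity, both inequalities persist at nearby points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(ii)]
Consider the games that have an interior point or a vertex that is strict for every player. They form an open set, because Eq.~\eqref{eq:strict} is stable under $C^1$-small changes of $u_i$. We show that this set is dense.

Call $x$ critical for $i$ if the gradient of $u_i$ along the smallest face containing $x$ is zero. Approximate the payoffs by polynomials and add generic linear functions. By Sard's theorem, we may then assume that, on the affine hull of each face of positive dimension, the payoffs have nondegenerate and pairwise disjoint critical points. So each player has finitely many critical points in $X$, and only vertices are critical for two players. Take $x^0\in S$ and a small $\eta>0$.

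Suppose that $x^0$ is a vertex. Subtract $w=\eta\|x-x^0\|_1$, which is affine on $X$, from every payoff. Since $x^0\in S_i$, every small sphere about $x^0$ contains a point of $X$ with $u_i\le u_i(x^0)$. Hence there is a $v\ne0$ with $x^0+v\in X$ and $\partial_vu_i(x^0)\le0$. Then $\partial_v\tilde u_i(x^0)<0$, and $x^0$ is strict for every player by Lemma~\ref{lem:strict}.

Suppose that $x^0$ is not a vertex. Subtract $w=\eta|x-x^0|^2$ from every payoff. Each player still has finitely many critical points. By Lemma~\ref{lem:strict}, all points in a relatively open neighborhood $V$ of $x^0$ are strict for every player for whom $x^0$ is not critical. If this covers all players, we take an interior point of $V$. Otherwise exactly one player $i$ remains.

For small $r$, take a path from $X_i^-$ to $X_i^+$ through $x^0$ on which $u_i<u_i(x^0)+r$. Let $R_r$ be the union of $\{x\in X:|x-x^0|=r\}$ and the part of the path at distance at least $r$ from $x^0$. This set is compact and path connected, and it meets both faces. So a maximizer $x^1$ of $\tilde u_i$ on $R_r$ lies in $\tilde S_i$, and $x^1\ne x^0$. As $r\to0$, we have $\tilde u_i=u_i(x^0)+o(1)$ on the sphere, and
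\[
\tilde u_i(x)\le u_i(x^0)+o(1)-\eta|x-x^0|^2\quad\text{on }R_r .
\]
Thus $x^1\to x^0$. For small $r$, the point $x^1$ lies in $V$ and is not critical for $\tilde u_i$. Subtract $\eta|x-x^1|^2$ from player $i$'s payoff alone. By Lemma~\ref{lem:strict}, interior points close to $x^1$ are now strict for every player. Since $\eta$ was arbitrarily small, the set is dense.
\end{proof}

\section{Example 3: trefoil game}
We first construct $G=(G_1,G_2)$. The four faces $X_1^\pm,X_2^\pm$ form an annulus whose core is a meridian of $T$. Its inclusion into $X\setminus T$ is therefore an isomorphism on $H^1(\cdot\,;\mathbb Z)$. It follows that the circle-valued map $(x_1,x_2)/|(x_1,x_2)|$ extends from the annulus to $X\setminus T$. Let $G$ be this extension multiplied by $\dist(x,T)$, with $G=0$ on $T$. Then $G$ is continuous and $\pm G_j>0$ on $X_j^\pm$.

Fix a tubular neighborhood of $T$. By Eq.~\eqref{eq:tube}, a $\delta$-equilibrium with small $\delta$ has $C_3$ in the relative interior of this tube. That remains true if we replace $f_1$ and $f_2$ by close smooth functions with values in $(-1,1)$. After adding small constants, Sard's theorem lets us assume that $0$ is a regular value of $(F_1,F_2)$ and of its restrictions to $X_3^\pm$. Then $C_3$ is a compact one-dimensional manifold. By degree theory, it has an odd number of points on each of $X_3^\pm$. So it contains an arc that joins these faces.

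This arc lies in the graph of $f_1$, a properly embedded disc, and is therefore unknotted. On the other hand, an arc that runs through the tube from one end to the other is the connected sum of the trefoil with some knot. Such a sum is nontrivial, because genus is additive \cite{Rolfsen}. This contradiction completes the proof of Theorem~\ref{thm:sharp}(i). \qed

\section{Example 4: tripod game}
Let $E$ be the complement in $[-1,1]^3$ of a thin regular neighborhood of the tree. Suppose that $(b,0)$ is sustainable. Then there is a profile for which $u_1$ is as small as we like on $C_1$, and $u_2$ on $C_2$. Define $\Psi:[-1,1]^3\to\R^3$ by
\[
\Psi_l(y)=F_l\big(y,f_4(y)\big)\qquad(l=1,2,3).
\]
If $\Psi(y)$ lies on the $i$th coordinate axis, then $(y,f_4(y))\in C_i$. Hence we may assume that $\Psi$ maps $E$ into the complement $R$ of the first two axes.

Let $\mu_1$ and $\mu_2$ be the boundary loops of the faces $y_1=1$ and $y_2=1$, based at $(1,1,1)$. They lie in $E$. At each of their points, two coordinates $y_l$ equal $\pm1$, and for these $y_l\Psi_l(y)\ge0$. So, on $\mu_1\cup\mu_2$, the straight homotopy from $\Psi$ to the inclusion stays in $R$. The space $R$ is homotopy equivalent to a sphere with four punctures, and $\mu_1,\mu_2$ are two members of a free basis of its fundamental group. We obtain a homomorphism from $\pi_1(E)$ to the symmetric group on three letters that sends $\mu_1$ and $\mu_2$ to \emph{different} transpositions.

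This is impossible, by the usual three-coloring argument of Fox. View the diagram from the face $y_3=1$. Up to inversion, $\mu_1$ and $\mu_2$ are the Wirtinger generators \cite{Rolfsen} of the arcs that end at $e_1$ and $e_2$. These arcs belong to different strands of the twist, so every generator on either strand maps to a transposition. Reading the twist in a suitable direction, each half-twist changes the pair of transpositions on the left and right strands by $(g,h)\mapsto(ghg,g)$. Since $(gh)^3=1$, three half-twists give
\[
(g,h)\mapsto(ghg,g)\mapsto(h,ghg)\mapsto(g,h).
\]
Thus the upper right and lower right ends carry the same transposition. These ends lead to $e_2$ and $e_1$ without further crossings, which is a contradiction. This proves Theorem~\ref{thm:sharp}(ii). \qed

\section{Example 5: M\"obius game}
The argument is in the spirit of Laudenbach's example, in which torsion separates a topological minimax from the corresponding maximin (see \cite{Wei}). We show that every profile satisfies
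\begin{equation}
\max_{C_1}u_1\ge1,\qquad\max_{C_2}u_2\ge0 .
\label{eq:mob}
\end{equation}
Both inequalities pass to uniform limits of profiles, by compactness. As in Example 3, we may therefore assume that the functions are smooth, take interior values, and meet transversally. Then $C_1$ is a compact oriented surface whose boundary maps to the circle $|z|=1$ with total degree one, by degree theory. The same holds for $C_2$ and the circle $|w|=1$.

Suppose that $u_1<1$ on $C_1$. Then $w\ne0$ on $C_1$, so the total winding number of $w$ along $\partial C_1$ is zero. On $\partial C_1$, however, $|z^2-w|=|z-w\bar z|<1$. So this winding number equals that of $z^2$, which is two. This proves the first inequality.

Some component of $\partial C_2$ maps to $|w|=1$ with odd degree. Along it, a continuous branch of $\mathrm{Im}(z/\sqrt w)$ returns with the opposite sign, so it vanishes somewhere. At that point $z=w\bar z$ and $u_2=0$. This proves the second inequality.

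Since $u_1(x^*)+u_2(x^*)=0$, Eqs.~\eqref{eq:def} and \eqref{eq:mob} give $2\delta\ge1$. This proves Theorem~\ref{thm:sharp}(iii). \qed

\end{document}
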